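# Recycled inequalities are worst-case optimal among linear-size LP relaxations for robust maximization with budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Büsing, Gersing and Koster strengthen the Bertsimas–Sim formulation of a robust combinatorial problem by recycling inequalities of the nominal problem. We ask what all recycled inequalities together can guarantee, and whether any formulation of comparable size guarantees more. We consider maximization problems whose profits are nonnegative in every scenario. A relaxation is called (ε, δ)-tight if, for all such objectives and all subsets of the items, its value with a budget enlarged by the factor 1+δ is at most 1+ε times the robust optimum. We prove that the recycling closure is (ε, δ)-tight on all instances if and only if 4εδ ≥ 1. The closure has an extended formulation of size O(m+n), where n is the number of items and m is the size of a formulation of the nominal convex hull. Our main result is that no linear program of this size has a better worst-case guarantee: whenever 4εδ < 1, there are instances with m ≤ n and widely spread deviations on which (ε, δ)-tightness requires Ω(n (log n)^{1/5}) inequalities. Second-order cones remove this barrier. For every ε ∈ (0,1], we construct an (ε, ε)-tight conic relaxation of size O(ε⁻¹ log(2/ε)(m+n)), whatever the deviations are.

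**Keywords** Robust optimization · Budgeted uncertainty · Extended formulations · Nonnegative rank · Second-order cone programming

**Mathematics Subject Classification** 90C11 · 90C17 · 90C27 · 90C57

## 1 Introduction

Under the budgeted uncertainty of Bertsimas and Sim [4, 5], the robust counterpart of a binary program is again a compact mixed-integer program. Its linear relaxation, however, can be far weaker than that of the original problem. This leads to a trade-off between the size and the strength of robust formulations. We determine the worst-case strength that is available at linear size.

Let $\emptyset\ne X\subseteq\{0,1\}^n$ be the set of feasible solutions and $\mathcal C^{\rm NOM}=\operatorname{conv}(X)$. Item $i$ has a profit $c_i$, which may drop by up to its *deviation* $\hat c_i\ge0$. We assume $c\ge\hat c$, so that profits never become negative. For an *uncertainty budget* $\Gamma\ge 0$, the robust problem reads

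$$\text{(ROB)}\qquad \max\Big\{\sum_{i\in[n]}(c_ix_i-p_i)-\Gamma z\ \Big|\ x\in X,\ p_i+z\ge \hat c_ix_i\ \ \forall i\in[n],\ p\ge0,\ z\ge0\Big\}.$$

We replace $p_i$ by $y_i=\hat c_ix_i-p_i$ throughout. The objective becomes $(c-\hat c)^\top x+\mathbf 1^\top y-\Gamma z$, and the convex hull of the feasible set becomes

$$\mathcal C^{\rm ROB}=\operatorname{conv}\{(x,y,z)\mid x\in X,\ z\ge0,\ y_i\le\min\{\hat c_i,z\}\,x_i\ \ \forall i\in[n]\}.$$

An *instance* is a pair $(X,\hat c)$, and a *relaxation* is a convex set containing $\mathcal C^{\rm ROB}$. In the spirit of Goemans [12], we measure the strength of a relaxation by how much a valid inequality must be weakened to hold on it.

**Definition 1** A *profit inequality* is an inequality
$$d^\top x+q^\top y\le V+\Gamma z\tag{1}$$
with $d,q\in\mathbb R^n_{\ge0}$ and $V,\Gamma\ge0$ that is valid for $\mathcal C^{\rm ROB}$. For $\varepsilon,\delta\ge0$, a relaxation is *$(\varepsilon,\delta)$-tight* if it satisfies
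$$d^\top x+q^\top y\le(1+\varepsilon)V+(1+\delta)\Gamma z$$
for every profit inequality (1).

Take $d=c-\hat c$, $q=\mathbf 1$, and let $V$ be the optimal value of ROB. Tightness then says that the relaxation with budget $(1+\delta)\Gamma$ has value at most $(1+\varepsilon)V$. Vectors $q\in\{0,1\}^n$ express the same statement when some items are left out of the objective. Our upper bounds hold for all $q\ge0$, and our lower bounds use only binary $q$.

The standard relaxation has no guarantee that is independent of $n$, as a variant of [8, Example 1] shows.

**Example 1** Let $X$ consist of the $n$ unit vectors and let $\hat c=\mathbf 1$. Then $\mathbf 1^\top y\le z$ is a profit inequality. The standard relaxation contains the point $x=y=\frac1n\mathbf 1$, $z=\frac1n$. It is therefore not $(\varepsilon,\delta)$-tight for any $\delta<n-1$.

The *size* of an extended formulation is its number of inequalities. Let $m$ be the size of a given extended formulation of $\mathcal C^{\rm NOM}$. We call a size of $O(m+n)$ *linear*.

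Several ways to strengthen the standard relaxation are known. Since $z$ can be restricted to $\{0,\hat c_1,\dots,\hat c_n\}$ [4], disjunctive programming [2] gives an exact formulation of size $O(n(m+n))$. This is the strongest of the formulations of Atamtürk [1]. Rounding $z$ to powers of $1+\delta$ gives an approximate version, whose size grows with the logarithm of the ratio between the largest and the smallest positive deviation. Joung and Park [13] derive cuts from submodularity, and Büsing, Gersing and Koster [7] use a bilinear formulation within branch and bound.

Our starting point is the *recycling* of Büsing, Gersing and Koster [8]. If $\pi^\top x\le\pi_0$ is valid for $\mathcal C^{\rm NOM}$ and $\pi\ge0$, then the *recycled inequality* $\pi^\top y\le\pi_0z$ is valid for $\mathcal C^{\rm ROB}$. They characterize when it defines a facet and report large reductions of the integrality gap on independent set and matching problems. They also show that recycling does not always yield $\mathcal C^{\rm ROB}$. To our knowledge, no worst-case guarantee for recycling has been published, nor a comparison with arbitrary formulations of the same size.

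**Contribution**

We ask whether recycling makes the best possible use of a formulation of linear size. In terms of worst-case tightness, the answer is yes for linear programs and no for conic programs.

1. The closure of all recycled inequalities has linear size. It is $(\varepsilon,\delta)$-tight on all instances exactly if $4\varepsilon\delta\ge1$ (Theorem 1). For $\varepsilon=\delta$, this is a factor of $3/2$.
2. If $4\varepsilon\delta<1$, then linear programs of linear size cannot be $(\varepsilon,\delta)$-tight on all instances (Theorem 2). The factor $3/2$ is optimal already for bipartite matching. The bound is unconditional and holds for arbitrary extended formulations. Its instances have exponentially spread deviations.
3. For each fixed $\varepsilon>0$, there is an $(\varepsilon,\varepsilon)$-tight second-order cone relaxation of linear size (Theorem 3).

The lower bound uses the connection between formulations and nonnegative rank due to Yannakakis [19], in the approximate form of Braun et al. [6]. From Chan et al. [9] we take the idea that a nonnegative factor of large mean has few large Fourier coefficients. That line of work aims at superpolynomial bounds; see Pelleriti and Pokutta [17] for recent results. Our hard instances have exact formulations of quadratic size, and the task is to separate linear from superlinear size at a sharp threshold. Conforti, Di Summa and Faenza [10] prove a different optimality statement for disjunctive formulations, which concerns the number of additional variables. Our conic construction multiplies constraints by nonnegative functions and imposes moment conditions, as in [14, 15, 18]. Here the multipliers are fractional powers of $z$.

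**Outline**

Section 2 determines the strength of the recycling closure. Section 3 proves the lower bound for linear programs. Section 4 constructs the conic relaxation.

## 2 The strength of the recycling closure

For an inequality of the form (1) and $t\ge0$, define $\pi(t)\in\mathbb R^n_{\ge0}$ by $\pi(t)_i=d_i+q_i\min\{\hat c_i,t\}$. Then (1) is valid for $\mathcal C^{\rm ROB}$ if and only if
$$\pi(t)^\top x\le V+\Gamma t\qquad\text{for all }x\in\mathcal C^{\rm NOM},\ t\ge0.\tag{2}$$
When proving tightness, we may assume $V,\Gamma>0$, since we can increase both and pass to the limit.

**Definition 2** The *recycling closure* $\mathcal P^{\rm REC}$ is the set of all $(x,y,z)$ with $x\in\mathcal C^{\rm NOM}$, $z\ge0$ and $y_i\le\hat c_ix_i$ for all $i$ that satisfy every recycled inequality.

The closure needs just one additional copy of the nominal formulation. This is a primal counterpart of the separation LP in [8, Sect. 4.3].

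**Proposition 1** *Let $z\ge0$. Then $y$ satisfies all recycled inequalities if and only if $y\le\tilde x$ for some $\tilde x\in z\,\mathcal C^{\rm NOM}$. Hence $\mathcal P^{\rm REC}$ has an extended formulation of size at most $2m+2n+1$.*

*Proof* The polyhedron $z\,\mathcal C^{\rm NOM}-\mathbb R^n_{\ge0}$ is described by the inequalities $\pi^\top y\le z\max_{x\in X}\pi^\top x$ with $\pi\ge0$. This proves the equivalence. As $\mathcal C^{\rm NOM}$ is nonempty and bounded, we can express $\tilde x\in z\,\mathcal C^{\rm NOM}$ by multiplying the right-hand sides of its formulation by $z$. □

The following estimate combines two of the inequalities (2). We will use it again in Sect. 4.

**Lemma 1** *Consider a profit inequality (1), numbers $\mu,\tilde\mu\ge0$ and $t_1,t_2>0$, and points $x\in\mu\,\mathcal C^{\rm NOM}$ and $\tilde x\in\tilde\mu\,\mathcal C^{\rm NOM}$. If*
$$y_i\le\min\{\hat c_i,t_1\}\,x_i+\min\{\hat c_i/t_2,1\}\,\tilde x_i\qquad\forall i\in[n],\tag{3}$$
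*then $d^\top x+q^\top y\le(V+\Gamma t_1)\mu+(V/t_2+\Gamma)\tilde\mu$.*

*Proof* By (3) and $d^\top\tilde x\ge0$, the left-hand side is at most $\pi(t_1)^\top x+\pi(t_2)^\top\tilde x/t_2$. Apply (2) to both terms. □

**Theorem 1** *The recycling closure is $(\varepsilon,\delta)$-tight for all instances if and only if $4\varepsilon\delta\ge1$.*

*Proof* Let $4\varepsilon\delta\ge1$, let $(x,y,z)\in\mathcal P^{\rm REC}$, and take $\tilde x$ from Proposition 1. Given (1) with $V,\Gamma>0$, choose $t_1=\varepsilon V/\Gamma$ and $t_2=V/(\delta\Gamma)$.

We verify (3). It is clear if $y_i\le0$. It follows from $y_i\le\hat c_ix_i$ if $\hat c_i\le t_1$, and from $y_i\le\tilde x_i$ if $\hat c_i\ge t_2$. In the remaining case,
$$t_1x_i+\frac{\hat c_i}{t_2}\tilde x_i\ge\Big(\frac{t_1}{\hat c_i}+\frac{\hat c_i}{t_2}\Big)y_i\ge2\sqrt{t_1/t_2}\;y_i=2\sqrt{\varepsilon\delta}\;y_i\ge y_i .$$
Lemma 1 with $\mu=1$ and $\tilde\mu=z$ now gives $d^\top x+q^\top y\le(1+\varepsilon)V+(1+\delta)\Gamma z$.

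For the converse, let $V,\Gamma$ be positive integers and let $R>\Gamma$ be large. Take one *certain* item with $c_i=V$ and $\hat c_i=0$, $V+\Gamma$ *unit* items with $c_i=\hat c_i=1$, and $\Gamma$ *heavy* items with $c_i=\hat c_i=R$. A solution of the first kind consists of the certain item and any $\Gamma$ unit items. A solution of the second kind consists of all heavy items and any $V$ unit items. By (2),
$$(c-\hat c)^\top x+\mathbf 1^\top y\le V+\Gamma z$$
is a profit inequality.

Let $x'$ and $x''$ be the averages of the solutions of the first and second kind. Put
$$z=\Gamma/V,\qquad\theta=z/R,\qquad x=(1-\theta)x'+\theta x'',\qquad y_i=\min\{\hat c_ix_i,\,zx''_i\}.$$
This point lies in $\mathcal P^{\rm REC}$ by Proposition 1. Each unit item has $y_i\ge(1-\theta)\Gamma/(V+\Gamma)$, and each heavy item has $y_i=z$. The left-hand side of the profit inequality is thus at least $(1-\theta)(V+\Gamma)+\Gamma z$. Letting $R\to\infty$, tightness requires $\varepsilon V/\Gamma+\delta\Gamma/V\ge1$. The infimum of this expression over all $V,\Gamma$ is $2\sqrt{\varepsilon\delta}$. □

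In practice one may know only a polytope $P$ with $X\subseteq P\subseteq[0,1]^n$. Suppose its integrality gap for nonnegative objectives is at most a factor $\varrho$. Then (2) holds on $P$ with $\varrho V$ and $\varrho\Gamma$. For $4\varepsilon\delta\ge1$, the same proof shows that recycling the inequalities of $P$ attains the factors $\varrho(1+\varepsilon)$ and $\varrho(1+\delta)$.

## 3 Optimality among linear formulations

The instance above limits recycling, but it has only three distinct deviations, so a small disjunctive formulation solves it exactly. To limit all formulations, we place the same obstruction at many scales and let the objective choose the scale.

**Theorem 2** *Let $\varepsilon,\delta\ge0$ be fixed.*

*(a) If $4\varepsilon\delta<1$, then there are instances with arbitrarily large $n$ and $m\le n$ for which every linear extended formulation of an $(\varepsilon,\delta)$-tight relaxation has size $\Omega(n(\log n)^{1/5})$.*

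*(b) If $\varepsilon+\delta<1$, then the same bound holds for bipartite matching instances with $m\le2n$.*

*Both statements remain true if tightness is required only for binary $q$ and one suitable integer $\Gamma$.*

We use the following form of the factorization theorem [19], [6, Theorem 1]. Suppose a polyhedron has an extended formulation of size $k$. Then the matrix of slacks of any finitely many valid inequalities at any finitely many of its points has nonnegative rank at most $k+1$.

### 3.1 The influence of a single factor

Let $Q$ be a finite set and let $\sigma$ be a uniformly random subset of $Q$. For $f:2^Q\to\mathbb R$ and $B\subseteq Q$, write $\mathbb E_Bf=\mathbb E[f(\sigma)\mid B\subseteq\sigma]$. A *test family of width $w$* is a family $\mathcal B$ of *blocks* $B\subseteq Q$, together with linear functionals $D_B$, of one of two types.

- **(T1)** The blocks have $w$ elements, and any two share at most one element. For a fixed integer $1\le v<w$,
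$$D_Bf=\mathbb E_Bf-\frac wv\,\mathbb E\big[f(\sigma)\,\big|\,|\sigma\cap B|=v\big].$$
- **(T2)** We have $w=1$, the blocks are the singletons, and $D_Bf=\mathbb E_Bf-\mathbb E[f(\sigma)\mid\sigma\cap B=\emptyset]$.

In both cases, $D_Bf\le\mathbb E_Bf$ for $f\ge0$. The next lemma says that one bounded function cannot make many $D_B$ large. We write $(u)^+=\max\{u,0\}$.

**Lemma 2** *For every $w$ and $\eta\in(0,1]$ there is a constant $C\ge1$ such that, for every test family of width $w$ and every $f:2^Q\to[0,1]$ with mean $g$,*
$$\sum_{B\in\mathcal B}(D_Bf-\eta g)^+\le C\sqrt g .$$

*Proof* We may assume $g>0$. Write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(\sigma)=(-1)^{|S\setminus\sigma|}$. The hypercontractive inequality [16, Chap. 9] states that $\sum_S(p-1)^{|S|}\hat f(S)^2\le(\mathbb E|f|^p)^{2/p}$ for $1\le p\le2$. With $p=8/7$, it gives
$$W:=\sum_{|S|\le w}\hat f(S)^2\le7^wg^{7/4}.$$
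We also use that $(u-\theta)^+\le u^2/\theta$ and $(u-\theta)^+\le u^4/\theta^3$ for $\theta>0$.

For (T2), we have $D_{\{e\}}f=2\hat f(\{e\})$. The sum is then at most $4W/(\eta g)\le28g^{3/4}/\eta$.

For (T1), we have $D_Bf=\sum_{S\subseteq B}\hat f(S)D_B\chi_S$ and $|D_B\chi_S|\le1+w$. Let $e\in B$ maximize $|\hat f(\{e\})|$. The function $h=g+\hat f(\{e\})\chi_{\{e\}}$ is the conditional expectation of $f$ given whether $e\in\sigma$, so it is nonnegative. Given $|\sigma\cap B|=v$, the event $e\in\sigma$ has probability $v/w$. Hence $D_Bh\le0$, and
$$D_Bf\le(1+w)\Big(\sum_{S\subseteq B,\ |S|\ge2}|\hat f(S)|+\sum_{e'\in B\setminus\{e\}}\big|\hat f(\{e\})\hat f(\{e'\})\big|^{1/2}\Big).$$
The bracket has fewer than $2^w$ terms $u_j$. With $\theta=\eta g/((1+w)2^w)$, we obtain
$$(D_Bf-\eta g)^+\le(1+w)\sum_j(u_j-\theta)^+.$$
Bound the terms of the first kind by $u_j^2/\theta$ and those of the second kind by $u_j^4/\theta^3$. Every set with at least two elements lies in at most one block. Summing over $B$ therefore gives at most
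$$(1+w)\big(W/\theta+W^2/\theta^3\big)=O\big(g^{3/4}+g^{1/2}\big).\qquad□$$

### 3.2 A lower bound on the nonnegative rank

We now add $L$ levels. If the $D_B$ are large below the diagonal while the entries on the diagonal are small, then a bounded number of factors per block does not suffice.

**Proposition 2** *Consider a test family of width $w$ and a nonnegative matrix $M$ with rows $(B,a)\in\mathcal B\times[L]$ and columns $(\sigma,b)\in2^Q\times[L]$. Let $M_{B,a,b}$ denote its entries as a function of $\sigma$. Suppose there are $\kappa\ge0$ and $\Delta\in(0,1]$ such that, for all $B$ and $a$,*

1. *$M_{B,a,b}\le1$ for $b\le a$,*
2. *$\mathbb E_BM_{B,a,a}\le\kappa$,*
3. *$D_BM_{B,a,b}\ge\kappa+\Delta$ for $b<a$.*

*Then $M$ has nonnegative rank $\Omega(|\mathcal B|(\log L)^{1/5})$ as $L\to\infty$, with constants depending only on $w$ and $\Delta$.*

*Proof* Let $M_{B,a,b}(\sigma)=\sum_{\ell\in[k]}\gamma_\ell(B,a)f_\ell(\sigma,b)$ be a nonnegative factorization, and put $\nu=\max\{1,k/|\mathcal B|\}$. Let $\eta=\Delta/4$ and take $C$ from Lemma 2. Define
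$$H=\Big\lceil\frac{6C\nu}{\eta}\Big\rceil,\quad\zeta=\Big(\frac{\eta}{6C\nu}\Big)^2,\quad\theta=\eta\zeta,\quad s=\Big\lfloor\frac{3C\nu}{\theta}\Big\rfloor,\quad J=\big\lfloor3\,s!\,(1+1/\theta)^s\big\rfloor+1.$$
We show that $L\le J^H$. This gives $\log L=O(\nu^4\log(2\nu))=O(\nu^5)$, which implies the statement. So assume $L>J^H$.

*Step 1: normalizing the factors.* Let $N_\ell(a)=\max\{f_\ell(\sigma,b)\mid\sigma\subseteq Q,\ b\le a\}$. With the convention $0/0=0$, put
$$\bar f_\ell(\cdot,b)=\frac{f_\ell(\cdot,b)}{N_\ell(b)},\qquad\bar\gamma_\ell(B,a)=\gamma_\ell(B,a)N_\ell(a),\qquad u_\ell([b,a])=\frac{N_\ell(b)}{N_\ell(a)}\quad(b\le a).$$
All three take values in $[0,1]$; for $\bar\gamma_\ell$ this follows from property 1. The value $u_\ell(I)$ does not increase when the interval $I$ is enlarged. For $b\le a$,
$$M_{B,a,b}=\sum_\ell\bar\gamma_\ell(B,a)\,u_\ell([b,a])\,\bar f_\ell(\cdot,b).\tag{4}$$

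*Step 2: choosing levels on which the normalization is stable.* Split $[1,1+J^H]$ into $J$ closed intervals of equal length, and continue recursively to depth $H$. Let $U(I)=\sum_\ell u_\ell(I)\in[0,k]$. Some interval $I$ with parts $I_1,\dots,I_J$ satisfies
$$\frac1J\sum_{b\in[J]}\big(U(I_b)-U(I)\big)\le\frac kH.\tag{5}$$
Otherwise we could descend $H$ times, each time raising $U$ by more than $k/H$.

We keep only the left endpoints of $I_1,\dots,I_J$ as levels and rename them $1,\dots,J$. Put $\phi_\ell(b)=u_\ell(I_b)-u_\ell(I)\ge0$. By monotonicity, the factor $u_\ell([b,a])$ in (4) is at least $u_\ell(I)$ for $b\le a$. It is at most $u_\ell(I)+\phi_\ell(b)$ for $b<a$. Define
$$\alpha_\ell(B,a)=\bar\gamma_\ell(B,a)u_\ell(I),\qquad g_\ell(b)=\mathbb E\bar f_\ell(\cdot,b),\qquad\rho_\ell(B,b)=\big(D_B\bar f_\ell(\cdot,b)-\eta g_\ell(b)\big)^+ .$$
We have $\rho_\ell(B,b)\le\mathbb E_B\bar f_\ell(\cdot,b)\le1$. Applying $\mathbb E$, $\mathbb E_B$ and $D_B$ to (4) gives, respectively,
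$$\sum_\ell\alpha_\ell(B,a)g_\ell(b)\le1\qquad(b\le a),\tag{6}$$
$$\sum_\ell\alpha_\ell(B,a)\rho_\ell(B,a)\le\kappa,\tag{7}$$
$$\sum_\ell\alpha_\ell(B,a)\rho_\ell(B,b)\ge\kappa+3\eta-\sum_\ell\phi_\ell(b)\rho_\ell(B,b)\qquad(b<a).\tag{8}$$
For (8), we used $D_B\bar f_\ell\le\rho_\ell+\eta g_\ell$. The terms $\eta g_\ell$ contribute $\eta\,\mathbb EM_{B,a,b}\le\eta$ in total.

*Step 3: choosing a block.* Call $\ell$ *young at $b$* if $\sum_{b'\le b}g_\ell(b')\le\zeta J$. The levels at which $\ell$ is young form an initial segment of $[J]$. By the Cauchy–Schwarz inequality, the sum of $\sqrt{g_\ell(b)}$ over this segment is at most $J\sqrt\zeta$. Define
$$r(B,b)=\sum_\ell\phi_\ell(b)\rho_\ell(B,b)+\sum_{\ell\text{ young at }b}\rho_\ell(B,b).$$
Lemma 2 gives $\sum_B\rho_\ell(B,b)\le C\sqrt{g_\ell(b)}\le C$. Together with (5), this shows that the average of $r$ over $\mathcal B\times[J]$ is at most $C\nu(1/H+\sqrt\zeta)\le\eta/3$. The average of $\sum_\ell\rho_\ell(B,b)$ is at most $C\nu$.

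By Markov's inequality, there are a block $B$ and a set $A\subseteq[J]$ with $|A|\ge J/3$ such that
$$r(B,b)\le\eta\quad\text{and}\quad\sum_\ell\rho_\ell(B,b)\le3C\nu\qquad\forall b\in A.$$
We fix this block and drop it from the notation. Let $\alpha'(a)$ arise from the vector $\alpha(a)$ by setting to zero all coordinates that are young at $a$. Summing (6) over $b\le a$ gives $\|\alpha'(a)\|_1\le1/\zeta$. An index that is young at $a$ is young at every $b<a$. Hence (7) and (8) yield
$$\alpha'(a)^\top\rho(b)\ge\alpha'(a)^\top\rho(a)+2\eta\qquad\text{for all }b<a\text{ in }A.\tag{9}$$

*Step 4: excluding a sunflower.* For $b\in A$, let
$$R(b)=\{(\ell,h)\in[k]\times\mathbb Z_{\ge1}\mid h\theta\le\rho_\ell(b)\}.$$
Then $|R(b)|\le s$. Fix $a\in A$ and give each pair $(\ell,h)$ with $1\le h\le1/\theta$ the weight $\theta\alpha'_\ell(a)$. The total weight is at most $1/\zeta$. The weight of $R(b)$ lies between $\alpha'(a)^\top\rho(b)-\eta$ and $\alpha'(a)^\top\rho(b)$, because $\theta/\zeta=\eta$. By (9), the set $R(b)\setminus R(a)$ has weight at least $\eta$ for every $b<a$ in $A$. In particular, the sets $R(b)$ are distinct.

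A *sunflower* is a family of sets whose pairwise intersections all coincide. Consider a sunflower among the $R(b)$, and let $a$ be its largest index. The sets $R(b)\setminus R(a)$ of its other members are disjoint. It therefore has at most $1+1/(\eta\zeta)=1+1/\theta$ members.

By the theorem of Erdős and Rado [11], a family of sets of size at most $s$ whose sunflowers have at most $P$ members contains at most $s!\,P^s$ sets. Thus $J/3\le|A|\le s!\,(1+1/\theta)^s$, contradicting the choice of $J$. □

### 3.3 Hard instances

In both constructions, $K$ is a sufficiently large integer depending only on $\varepsilon$ and $\delta$, and $t_j=K^j$ for $j\in[L]$. We call an item *certain* if its deviation is $0$. The items called *heavy* have deviation $t_L$. For $x\in X$ and $t\ge0$, the *point of $x$ at $t$* is the point of $\mathcal C^{\rm ROB}$ with $z=t$ and $y_i=\min\{\hat c_i,t\}x_i$. We start with the simpler part.

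*Proof of Theorem 2(b)* The graph consists of $L$ disjoint paths with two edges each, and $L$ isolated edges. Each path has one certain and one heavy edge. The $j$-th isolated edge has deviation $t_j$. Thus $n=3L$, and the matching polytope is described by $5L$ inequalities.

For a path $e\in Q=[L]$ and $T=t_a$, put $d_i=T$ on the certain edge of $e$. Put $q_i=1$ on the heavy edge of $e$ and on the $a$-th isolated edge. All other coefficients are zero. A matching contains at most one edge of $e$, so
$$\pi(t)^\top x\le\max\{T,t\}+\min\{T,t\}=T+t.$$
Hence $d^\top x+q^\top y\le T+z$ is a profit inequality.

For $\sigma\subseteq Q$, take the matching that consists of all isolated edges, the heavy edges of the paths in $\sigma$, and the certain edges of the other paths. Let $M_{\{e\},a,b}(\sigma)$ be the slack of
$$d^\top x+q^\top y\le(1+\varepsilon)T+(1+\delta)z$$
at the point of this matching at $t_b$, divided by $T$. For $b\le a$ and $\varrho=K^{b-a}$, this entry equals $\varepsilon+\delta\varrho$ if $e\notin\sigma$, and $\varepsilon+\delta\varrho+1-\varrho$ if $e\in\sigma$.

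These entries are at most $2$. For $b=a$, they equal $\varepsilon+\delta$. For $b<a$, the test family (T2) gives $D_{\{e\}}M_{\{e\},a,b}\ge1-1/K$, which exceeds $\varepsilon+\delta$ for large $K$. Proposition 2 applies to $M/2$, and the factorization theorem gives the claimed size. □

To reach the whole region $4\varepsilon\delta<1$, the two kinds of solutions must contain different numbers of items of intermediate deviation, as in the proof of Theorem 1. We achieve this with few items by letting the solutions share them.

*Proof of Theorem 2(a)* Choose positive integers $\Lambda\ne\Gamma$ with $\varepsilon\Lambda/\Gamma+\delta\Gamma/\Lambda<1$. Let $v=\min\{\Lambda,\Gamma\}$ and $w=\max\{\Lambda,\Gamma\}$, and let $L>w$ be prime. On $Q=[w]\times\mathbb Z_L$, consider the $L^2$ blocks
$$\{(h,\alpha+\beta h)\mid h\in[w]\},\qquad\alpha,\beta\in\mathbb Z_L.$$
Any two share at most one element, so they form a test family of type (T1).

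Each block owns one certain item and $\Gamma$ heavy items. In addition, there is an item $(e,j)$ with deviation $t_j$ for each $e\in Q$ and $j\in[L]$. The solution $x^B$ consists of the items owned by $B$ and all items $(e,j)$ with $e\in B$. Let $X=\{x^B\mid B\in\mathcal B\}$. Then $n=(1+\Gamma+w)L^2$, and writing points as convex combinations of the $x^B$ gives $m=L^2$.

For $\sigma\subseteq Q$ and $T=t_j$, we define a profit inequality. Put $q_{(e,j)}=1$ for $e\in\sigma$, and let $k_B=|\sigma\cap B|$. Each block receives one of two types.

- A block of type I has $d_i=\Lambda T$ on its certain item.
- A block of type II has $q_i=1$ on its heavy items.

All other coefficients are zero. If $\Gamma<\Lambda$, the blocks with $k_B\le v$ receive type I and the others type II. If $\Gamma>\Lambda$, the blocks with $k_B\le v$ receive type II and the others type I. In both cases, $k_B\le\Gamma$ for type I and $k_B\le\Lambda$ for type II. By (2), the inequality $d^\top x+q^\top y\le\Lambda T+\Gamma z$ is valid for $\mathcal C^{\rm ROB}$.

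At the point of $x^B$ at $t\le t_L$, its weakening from Definition 1 has slack
$$\varepsilon\Lambda T+\delta\Gamma t-k_B\min\{t,T\}+\begin{cases}\Gamma t&\text{for type I,}\\ \Lambda T&\text{for type II.}\end{cases}$$
We arrange these slacks in a matrix $M$ with rows $(B,a)$ and columns $(\sigma,b)$.

- If $\Gamma<\Lambda$, use $t=t_{L+1-a}$ and $T=t_{L+1-b}$, divide each column by its $T$, and set $(\varepsilon',\delta')=(\varepsilon,\delta)$.
- If $\Gamma>\Lambda$, use $t=t_a$ and $T=t_b$, divide each row by its $t$, and set $(\varepsilon',\delta')=(\delta,\varepsilon)$.

In both cases $\varepsilon'w/v+\delta'v/w<1$. For $b\le a$, all entries are at most $(1+\varepsilon)\Lambda+(1+\delta)\Gamma\le4w$. With $\varrho=K^{b-a}$, they satisfy
$$M_{B,a,b}(\sigma)=\begin{cases}\varepsilon'w+\delta'v\varrho&\text{if }k_B=v,\\ \varepsilon'w+\delta'v\varrho+w(1-\varrho)&\text{if }k_B=w.\end{cases}$$
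Thus $\mathbb E_BM_{B,a,a}=\varepsilon'w+\delta'v$. For $b<a$, we have $\varrho\le1/K$ and
$$D_BM_{B,a,b}-(\varepsilon'w+\delta'v)=w\Big(1-\frac{\varepsilon'w}{v}-\frac{\delta'v}{w}\Big)-O(1/K).$$
For large $K$, this is at least a positive constant. Proposition 2 applies to $M/(4w)$ and gives nonnegative rank $\Omega(L^2(\log L)^{1/5})$. As $n=\Theta(L^2)$, the factorization theorem completes the proof. □

Theorems 1 and 2 together answer our question for linear programs.

**Corollary 1** *For $\varepsilon,\delta\ge0$, the following are equivalent:*

- *There is a constant $C$ such that every instance has an $(\varepsilon,\delta)$-tight relaxation with a linear extended formulation of size at most $C(m+n)$.*
- *The recycling closure is $(\varepsilon,\delta)$-tight for every instance.*
- *$4\varepsilon\delta\ge1$.*

In particular, enlarging the budget is unavoidable. For $\delta=0$, linear programs of linear size achieve no constant $\varepsilon$.

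## 4 Recycling with second-order cones

By Proposition 1, recycling uses copies of the nominal formulation for the products $x$ and $zx$. We now add copies for $z^{1/4}x$, $z^{1/2}x$ and $z^{3/4}x$. For an integer solution, the five slacks of a nominal constraint form a geometric sequence. They therefore lie in the convex cone
$$\mathcal L=\{(s_0,\dots,s_4)\in\mathbb R^5_{\ge0}\mid s_k^2\le s_{k-1}s_{k+1}\ \text{ for }k=1,2,3\},$$
which is described by three rotated second-order cones. This condition is invariant under rescaling $z$, which allows it to serve all scales at once.

**Theorem 3** *For every instance and every $\varepsilon\in(0,1]$, there is an $(\varepsilon,\varepsilon)$-tight relaxation with an extended formulation consisting of equations and $O(\varepsilon^{-1}\log(2/\varepsilon)(m+n))$ linear inequalities and three-dimensional second-order cone constraints.*

### 4.1 The formulation

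Let $\eta=\varepsilon/7$, so that $(1+\eta)^3\le1+\varepsilon$. Let $R$ be the least integer such that $\omega=(1+\eta)^{R/4}$ is at least $16\eta^{-4}$. Then $R=O(\varepsilon^{-1}\log(2/\varepsilon))$. We partition the integer powers of $1+\eta$ into the *grids*
$$G_r=\{(1+\eta)^r\omega^{4j}\mid j\in\mathbb Z\},\qquad r\in[R].$$
Round each positive deviation up to the next power of $1+\eta$. Let $Z_r$ consist of $0$ and the rounded deviations that lie in $G_r$.

Write $\mathcal C^{\rm NOM}=\{x\mid\exists u:\ Ax+A'u\le b\}$. An equation is written as two opposite inequalities. It remains an equation below, since $\mathcal L\cap-\mathcal L=\{0\}$.

For a fixed grid $G_r$ and an item with $\hat c_i>0$, let $t_i^-\le\hat c_i<t_i^+$ be consecutive grid points, and let
$$\beta_i=\max_{t\in G_r}\frac{\min\{\hat c_i,t\}}{\sqrt t}.$$
The *system of $G_r$* has variables $\lambda\in\mathbb R^{Z_r}_{\ge0}$ and $y$, as well as $\mu_k,x^k,u^k$ for $k=0,\dots,4$. With $0^0=1$, its constraints are
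$$\mu_k=\sum_{t\in Z_r}\lambda_t\,t^{k/4}\qquad(k=0,\dots,4),\tag{10}$$
$$\big(b_j\mu_k-A_jx^k-A'_ju^k\big)_{k=0,\dots,4}\in\mathcal L\qquad\text{for every row }j,\tag{11}$$
$$y_i\le\hat c_ix^0_i,\qquad y_i\le x^4_i\qquad\text{for all }i,\tag{12}$$
$$y_i\le t_i^-x^0_i+\frac{\hat c_i}{t_i^+}x^4_i,\qquad y_i\le\beta_ix^2_i\qquad\text{if }\hat c_i>0.\tag{13}$$
Let $\mathcal P^{\rm CON}$ be the set of all $(x,y,z)$ for which the $R$ systems have solutions, marked by a superscript $r$, such that
$$x=\sum_rx^{r,0},\qquad y\le\sum_ry^r,\qquad\sum_r\mu^r_0=1,\qquad\sum_r\mu_4^r\le(1+\eta)z.\tag{14}$$
This formulation has size $O(R(m+n))$.

**Lemma 3** *We have $\mathcal C^{\rm ROB}\subseteq\mathcal P^{\rm CON}$.*

*Proof* The set $\mathcal P^{\rm CON}$ is convex and closed under increasing $z$ and decreasing $y$. Each function $\min\{\hat c_i,z\}$ is linear between consecutive values of $\{0,\hat c_1,\dots,\hat c_n\}$ and constant beyond the largest one. It thus suffices to consider the point of some $x\in X$ at one of these values $z$.

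Let $t=0$ if $z=0$, and otherwise let $t$ be the rounded value of $z$. Choose $r$ with $t\in Z_r$ and $u$ with $Ax+A'u\le b$. In the system of $G_r$, set
$$\lambda_t=1,\qquad(x^k,u^k)=t^{k/4}(x,u),\qquad y_i^r=\min\{\hat c_i,t\}x_i,$$
and set all other entries of $\lambda$ and all variables of the other systems to zero. The slacks in (11) are nonnegative geometric sequences. The first inequality in (13) holds because $t\le t_i^-$ or $t\ge t_i^+$. The remaining constraints follow from the definitions and $z\le t\le(1+\eta)z$. □

### 4.2 Proving tightness

Constraints (10) and (11) imply $\mu\in\mathcal L$ and $x^k\in\mu_k\,\mathcal C^{\rm NOM}$. By Farkas' lemma, every inequality $\pi^\top x\le\pi_0$ that is valid for $\mathcal C^{\rm NOM}$ therefore satisfies
$$\big(\pi_0\mu_k-\pi^\top x^k\big)_{k=0,\dots,4}\in\mathcal L.\tag{15}$$
The next lemma is where the cones are used. It shows that the middle slack cannot be much larger than either of the outer ones.

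**Lemma 4** *Let $\mu$ be given by (10) for a grid that contains $1$. If $s\in\mathcal L$ and $\mu-s\in\mathcal L$, then*
$$\max\{s_2-s_0,\ s_2-s_4\}\le2\omega^{-1/2}(\mu_0+\mu_4).$$

*Proof* Every $s\in\mathcal L$ satisfies $h^2s_{k-1}-2hs_k+s_{k+1}\ge0$ for $k=1,2,3$ and all real $h$. Put $\Pi(s)=s_1-2s_2+s_3$ and $\xi=\omega^{-1/2}$. The choices $(k,h)=(1,1)$ and $(k,h)=(2,1+\xi)$ give
$$s_2-s_0\le2(s_2-s_1)\le\Pi(s)/\xi+\xi s_1.$$
Since $\mu-s\in\mathcal L$, we have $\Pi(s)\le\Pi(\mu)$ and $s_1\le\mu_1\le\mu_0+\mu_4$.

For $t\in Z_r$, the root $\tau=t^{1/4}$ equals $1$, is at most $1/\omega$, or is at least $\omega$. In each case $\tau(1-\tau)^2\le(1+\tau^4)/\omega$. Hence $\Pi(\mu)\le(\mu_0+\mu_4)/\omega$, which proves the bound on $s_2-s_0$. The bound on $s_2-s_4$ follows by reversing the indices and using $\mu_3\le\mu_0+\mu_4$. □

*Proof of Theorem 3* Consider a profit inequality with $V,\Gamma>0$. We claim that each of the $R$ systems implies
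$$d^\top x^0+q^\top y\le(1+\eta)^2(V\mu_0+\Gamma\mu_4).\tag{16}$$
Summing (16) over the systems and using (14) then shows that $\mathcal P^{\rm CON}$ is $(\varepsilon,\varepsilon)$-tight. To prove the claim, fix a grid and put $t_1=\eta V/\Gamma$ and $t_2=V/(\eta\Gamma)$.

First, assume that $[t_1,t_2]$ contains no grid point. Then (3) holds with $x=x^0$ and $\tilde x=x^4$. For $\hat c_i\le t_1$ or $\hat c_i\ge t_2$, this follows from (12). For the other items, it follows from (13), as $t_i^-<t_1$ and $t_i^+>t_2$. Lemma 1 gives (16).

Second, assume that $[t_1,t_2]$ contains a grid point $t^*$. Divide the grid, the deviations and $y$ by $t^*$. Divide $\mu_k,x^k,u^k$ by $(t^*)^{k/4}$, and multiply $q$ and $\Gamma$ by $t^*$. This preserves (2), the system and (16). We may therefore assume $t^*=1$, and then $\eta\le V/\Gamma\le1/\eta$.

Call an item *low* if $\hat c_i<\omega^{-2}$, *high* if $\hat c_i>\omega^2$, and *medium* otherwise. A medium item has $\beta_i=\min\{\hat c_i,1\}$, because every grid point $t\ne1$ gives
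$$\frac{\min\{\hat c_i,t\}}{\sqrt t}\le\max\{1,\hat c_i\}\,\omega^{-2}\le\min\{\hat c_i,1\}.$$
Decompose $\pi(1)=\pi^{\rm lo}+\pi^{\rm med}+\pi^{\rm hi}$ as follows. The vector $\pi^{\rm lo}$ consists of $d$ and the terms $q_i\hat c_i$ of the low items. The vector $\pi^{\rm med}$ consists of the terms $q_i\min\{\hat c_i,1\}$ of the medium items. The vector $\pi^{\rm hi}$ consists of the terms $q_i$ of the high items. By (12) and (13),
$$d^\top x^0+q^\top y\le(\pi^{\rm lo})^\top x^0+(\pi^{\rm med})^\top x^2+(\pi^{\rm hi})^\top x^4.\tag{17}$$

Put $V'=(1+\eta)V$ and $\Gamma'=(1+\eta)\Gamma$. We apply (2) at $t=\omega^{-2}$, $t=\omega^2$ and $t=1$, and use $\omega^{-2}\le\eta^2$. This shows that every $x\in\mathcal C^{\rm NOM}$ satisfies
$$0\le(\pi^{\rm lo})^\top x\le V',\qquad0\le(\pi^{\rm hi})^\top x\le\Gamma',\qquad\pi(1)^\top x\le V'+\Gamma'.$$
Define $s_k=\mu_k-(\pi^{\rm lo})^\top x^k/V'$ and $s'_k=\mu_k-(\pi^{\rm hi})^\top x^k/\Gamma'$. By (15), both $s$ and $s'$ meet the assumptions of Lemma 4. Moreover, the third inequality gives $(\pi^{\rm med})^\top x^2\le V's_2+\Gamma's'_2$. The right-hand side of (17) is thus at most
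$$V'\mu_0+\Gamma'\mu_4+V'(s_2-s_0)+\Gamma'(s'_2-s'_4)\le V'\mu_0+\Gamma'\mu_4+2\omega^{-1/2}(V'+\Gamma')(\mu_0+\mu_4).$$
We have $2\omega^{-1/2}\le\eta^2/2$ and $V'+\Gamma'\le(2/\eta)\min\{V',\Gamma'\}$. The last summand is therefore at most $\eta(V'\mu_0+\Gamma'\mu_4)$, which proves (16). □

Intersecting $\mathcal P^{\rm CON}$ with $\mathcal P^{\rm REC}$ preserves its tightness and the order of its size. The points with binary $x$ are then exactly the feasible solutions of ROB, so the result is a valid mixed-integer conic formulation.

## 5 Conclusions

For robust maximization with nonnegative profits, the recycling closure attains exactly the guarantees with $4\varepsilon\delta\ge1$. These are also exactly the guarantees that linear programs of linear size can give on all instances. Second-order cone programs of linear size attain every pair of positive $\varepsilon$ and $\delta$. Thus the cones in Theorem 3 cannot be replaced by polyhedral cones of bounded size, although each single cone has small polyhedral approximations of any fixed accuracy [3].

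These results have three limitations.

- Theorem 2 concerns one relaxation that serves many objectives. It also needs deviations at an unbounded number of scales, since otherwise rounding $z$ gives a $(0,\delta)$-tight formulation of linear size for each fixed $\delta>0$.
- The guarantee for recycling does not extend to minimization. For $X=\{0,1\}^n\setminus\{0\}$, all recycled inequalities are implied by the standard formulation. With nominal costs $0$, unit deviations and $\Gamma=1$, the relaxation has value at most $1/n$, while the optimum is $1$.
- We have not tested the conic formulation computationally, and its constants are large.

It remains open how large linear formulations must be in the region $4\varepsilon\delta<1$. We have not optimized the exponent $1/5$, and the exact formulation gives only a quadratic upper bound. It is also open whether minimization problems admit conic formulations of linear size with a constant guarantee.

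## References

1. Atamtürk, A.: Strong formulations of robust mixed 0–1 programming. Math. Program. **108**, 235–250 (2006)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
4. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Math. Program. **98**, 49–71 (2003)
5. Bertsimas, D., Sim, M.: The price of robustness. Oper. Res. **52**, 35–53 (2004)
6. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. **40**, 756–772 (2015). Theorem numbering as in arXiv:1204.0957
7. Büsing, C., Gersing, T., Koster, A.M.C.A.: A branch and bound algorithm for robust binary optimization with budget uncertainty. Math. Program. Comput. **15** (2023)
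8. Büsing, C., Gersing, T., Koster, A.M.C.A.: Recycling valid inequalities for robust combinatorial optimization with budgeted uncertainty. Math. Program. **210**, 97–146 (2025)
9. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**, 34:1–34:22 (2016)
10. Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the union of polytopes is optimal. arXiv:1711.00891 (2017)
11. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. **35**, 85–90 (1960)
12. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
13. Joung, S., Park, S.: Robust mixed 0–1 programming and submodularity. INFORMS J. Optim. **3**, 183–199 (2021)
14. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
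15. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
17. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
18. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
19. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
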